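# Amplified Max Backup: A Square-Root Horizon Law for Learning from Rollout Trees under Realizability and Success Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Max backup credits an action with the best return found below it, which biases the policy gradient. We show that this bias can save exponentially many samples, and we determine how many. We study horizon-$n$ tasks with deterministic terminal rewards under two assumptions: a finite policy class contains a policy that is optimal from every prefix, and a base policy completes every prefix optimally with probability at least $1/C$. We multiply the extra credit of max backup by a fixed factor. The resulting direction satisfies a gradient-domination inequality with no critic, distribution-mismatch coefficient or policy-completeness condition. For binary actions and rewards, at most $2^n$ policies, constant accuracy and a sufficiently large constant $C$, the minimax number of training tasks is $2^{\Theta(n)}$ with one rollout per task and $2^{\widetilde\Theta(\sqrt n)}$ with two. It is polynomial with $O(C\log n)$ rollouts per task. The square-root law persists up to $\sqrt C/100$ rollouts. For $k$ between about $\sqrt C\log n$ and $C$ rollouts, the exponent is $\widetilde\Theta(\min\{\sqrt n,C/k\})$. The lower bounds allow every outcome-adaptive search rule. They use reward trees whose small samples almost never reveal which actions keep success attainable.

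## 1 Introduction

Lu et al. [1] ask whether tree search can improve policy-gradient learning from finitely many samples. Their method, OPTS-TTPO, resamples suffixes from visited states and propagates the best result upstream. They decompose its update into a mean-backup term and a *prefix credit*, and they bound the bias that this credit causes. In their ablations the credit also supplies a large part of the gain. A bound on bias cannot explain that gain, and it does not say which policy is eventually learned.

We study the learning problem itself. Rewards are deterministic and terminal, and the policy class contains a policy that is optimal from every prefix. A base policy finds an optimal completion of any prefix with probability at least $1/C$. For verifiable rewards, this means that it solves every still-solvable prefix at rate $1/C$, although each particular solution may be exponentially unlikely. The learner may spend $k$ rollouts on each training task, and it must return a policy that succeeds without search. We ask how many tasks it needs.

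**Core challenges.** The first challenge is *ambiguity*. A prefix may succeed half the time because its outcome is already settled by the task, or because later decisions can still secure success. Mean returns do not distinguish these cases. The second is *weak search*. A single extra suffix misses most available improvements, so its result cannot be treated as an optimal value. The third concerns *lower bounds*. A hard instance must hide the optimal action from adaptive sibling comparisons, although that action never destroys solvability and every solvable prefix is easy to solve.

**Our solution.** Suppose that search recovers a $1/\kappa$ fraction of the gap between the current return and the optimum. Multiplying its improvement by $\kappa$ gives an optimistic target, whose excess is controlled by the learner's own later suboptimality. The errors telescope, at a cost of $\kappa$ per update block. Balancing that cost against exploration inside a block gives the exponent $\sqrt n$. For the converse, we construct two transition kernels with the same low-order moments, only one of which can end all chance of success.

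Under the two assumptions above, we make three contributions. **(1) Global optimality from biased credit.** The amplified direction has no suboptimal stationary point over a convex class containing the optimal policy. An exponentiated-gradient method with two rollouts per task needs $\exp(O(\sqrt{n\log A\log C}))$ tasks for $A$ actions, up to polynomial factors (Section 3). **(2) A separation from unbiased learning.** Already for $C=4$, learning from single trajectories or from approximate true gradients takes exponentially many steps, while $O(\log n)$ rollouts per task give polynomial complexity (Section 4.1). **(3) Matching lower bounds.** For $2\le k\le\sqrt C/100$, no learner can improve the square-root exponent beyond logarithmic factors. For binary actions and rewards, we also determine the trade-off at larger $k$, outside a logarithmic window near $\sqrt C$ (Section 4.2).

## 2 Related Work

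**Global guarantees for policy optimization.** Classical guarantees need an exploratory state distribution and a class closed under policy improvement, or an approximate form of closure [2, 3, 4]. Containing an optimal policy is not enough [4]. Lookahead can remove stationary points [5], and Expert Iteration distills search into a policy [6]. AggreVaTe [7] applies no-regret learning to an expert's values. The case $\kappa=1$ of Theorem 1 is essentially its argument. The new case is $\kappa>1$, where search may miss almost all of the available improvement. Our weight update is EXP4 [8].

**Coverage and resets.** Recent analyses of outcome-reward training depend on the base probability of a particular correct response [9, 10]. That probability is $A^{-n}$ in our hard instances, even when $C$ is constant. Resets improve credit assignment [11] and permit efficient learning under value realizability [12]. Policy realizability with resets alone remains hard [13].

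The closest work is Li's study of realizable policy learning from an exploratory reset distribution [14]. It also masks good actions with random rewards. To our knowledge, it is where a horizon dependence $\exp(\Theta(\sqrt n))$ first appears in policy learning, under pushforward concentrability, and we claim no novelty for balancing block lengths. That coefficient is exponential on a tree of prefixes. Our learner has no exploratory reset distribution, and its limited resource is the number of rollouts on one task.

**Rollout labels and moment methods.** Math-Shepherd [15] labels a prefix by whether any sampled completion succeeds. Our intermediate-budget estimator and our moment matching follow the Chebyshev method for support estimation [16]. The reference process in our lower bound is a discrete Λ-Fleming–Viot process, used with its standard representation by inherited labels [17].

## 3 Amplified Max Backup

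**Tasks and learners.** Fix a horizon $n\ge2$, a set $\mathcal A$ of $A\ge2$ actions, and an integer $C\ge4$. A task consists of an observed prompt $x$ and a hidden reward table $R:\mathcal A^n\to[0,1]$. Tasks are i.i.d. The table may be a function of $x$, as in language-model reasoning, or it may also depend on a seed that stays fixed within the task.

A policy sees the prompt and the action prefix $s$. For a given task, $V^\pi(s)$ is the expected reward when $\pi$ completes $s$, and $V^\star(s)$ is the largest reward of any completion. Put $J(\pi)=\mathbb E V^\pi(\varnothing)$ and $J^\star=\mathbb E V^\star(\varnothing)$.

**Assumption 1 (Realizability).** A known finite class $\Pi$, with $|\Pi|\ge2$, contains a policy $\pi^\star$ with $V^{\pi^\star}(s)=V^\star(s)$ for every task and prefix.

**Assumption 2 (Success coverage).** For every task and prefix $s$, a completion by a known base policy $\pi_0$ attains $V^\star(s)$ with probability at least $1/C$.

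A *$k$-rollout learner* processes $N$ tasks in sequence. On each task it adaptively evaluates $R$ on at most $k$ action sequences of its choice. It then returns a policy $\widehat\pi$. This model includes independent groups, arbitrary tree search, and critics trained on the collected data.

### 3.1 Why Can a Biased Direction Reach the Optimum?

Divide the horizon into $m=\lceil n/\ell\rceil$ blocks of at most $\ell$ actions. Sample one trajectory from the current policy $\pi$ and call it the *spine*. Its prefixes at block boundaries are $s_0,\dots,s_m$. Its blocks are $a_0,\dots,a_{m-1}$, so that $s_{h+1}=s_ha_h$, and its reward is $R_0$.

A *backup* uses the spine and any further search to assign a target $Y_h$ to block $h$. Let $q_h(s)$ be the mean of $Y_h$ for the given task when the spine is continued from $s_{h+1}=s$. Let $\kappa\ge1$ and $\delta\ge0$. We call the backup **$(\kappa,\delta)$-optimistic** if, for every task, block and prefix,

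$$
V^\star(s)-\delta\;\le\;q_h(s)\;\le\;V^\pi(s)+\kappa\bigl(V^\star(s)-V^\pi(s)\bigr)+\delta. \tag{1}
$$

Let $R_h^{\max}$ be the best reward found through $s_{h+1}$, including the spine. The **amplified max backup** is

$$
Y_h=R_0+\kappa\,(R_h^{\max}-R_0). \tag{2}
$$

For every search rule, however adaptive, $R_h^{\max}\le V^\star(s_{h+1})$. Hence (2) satisfies the upper inequality in (1) with $\delta=0$. It satisfies the lower inequality whenever search recovers, in expectation, a $1/\kappa$ fraction of $V^\star-V^\pi$ at each boundary prefix.

The expected score-function update for block $h$, paired with the direction $\pi^\star-\pi$, is

$$
\Gamma_h(\pi)=\mathbb E_{\text{task},\,s_h\sim\pi}\Bigl[\sum_a\bigl(\pi^\star(a\mid s_h)-\pi(a\mid s_h)\bigr)\,q_h(s_ha)\Bigr].
$$

**Theorem 1 (Gradient Domination).** Under Assumption 1, every $(\kappa,\delta)$-optimistic backup satisfies

$$
J^\star-J(\pi)\;\le\;\sum_{h=0}^{m-1}\kappa^h\bigl(\Gamma_h(\pi)+2\delta\bigr).
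$$

In particular, take $\delta=0$ and give block $h$ the weight $\kappa^h$. Over any convex class of block policies containing $\pi^\star$, every first-order stationary point of the resulting biased direction is globally optimal.

### 3.2 How Many Tasks Suffice?

**Search.** Draw one index $I$ uniformly from $\{0,\dots,m-1\}$ and sample $k-1$ completions of $s_{I+1}$ from $\pi_0$. Use

$$
Y_h=R_0+\kappa m\,\mathbf 1\{I=h\}\,(R_h^{\max}-R_0),\qquad
\kappa=\frac1{1-(1-1/C)^{k-1}}\le C. \tag{3}
$$

Given the spine and $I$, these completions attain $V^\star(s_{I+1})$ with probability at least $1/\kappa$. Thus (3) is $(\kappa,0)$-optimistic.

**Update.** For each block, keep a distribution $\alpha_h$ on $\Pi$, initially uniform. The current policy plays block $h$ from $\pi(a\mid s)=\sum_{\pi'}\alpha_h(\pi')\pi'(a\mid s)$. If $|Y_h|\le B$, update after each task by

$$
\alpha_h(\pi')\;\propto\;\alpha_h(\pi')\exp\Bigl(\eta\,(Y_h-B)\,\frac{\pi'(a_h\mid s_h)}{\pi(a_h\mid s_h)}\Bigr). \tag{4}
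$$

The ratio is the derivative of $\log\pi(a_h\mid s_h)$ in $\alpha_h(\pi')$. So (4) is an exponentiated policy-gradient step with baseline $B$. The output $\widehat\pi$ is a uniformly chosen iterate.

**Theorem 2 (Upper Bounds).** Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1]$ and $N_0=32n^4A\varepsilon^{-2}\log|\Pi|$. With suitable $\ell$ and $\eta$, update (4) achieves $\mathbb EJ(\widehat\pi)\ge J^\star-\varepsilon$ in each of the following cases.

- **(a)** $k=1$ and $N\ge8A^n\varepsilon^{-2}\log|\Pi|$.
- **(b)** $k\ge2$ and $N\ge N_0\,\kappa^2\exp\sqrt{8n\log A\log\kappa}$, with $\kappa$ as in (3).
- **(c)** $k-1\ge C\log(n+1)$ and $N\ge e^2N_0$.
- **(d)** Rewards are binary, $2\zeta\sqrt C\le k-1\le C$, and $N\ge100^DN_0$. Here $\zeta=\log(8n/\varepsilon)$ and $D=\lceil3\zeta^2C/(k-1)\rceil$.

Parts (b) and (c) use backup (3). Part (a) uses the spine reward, and part (d) uses a polynomial in the maxima of several groups of suffixes. Appendix A proves Theorems 1 and 2.

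> **Takeaway 1.** Under realizability and success coverage, one extra suffix per task lets a biased policy gradient approach the optimal return with no error floor, at a cost subexponential in the horizon.

## 4 Limits of Learning from Rollout Trees

Let $N_k$ be the minimax number of tasks that a $k$-rollout learner needs to reach $\mathbb EJ(\widehat\pi)\ge J^\star-1/8$. The worst case is over binary-reward instances with $|\Pi|\le A^n$ that satisfy Assumptions 1 and 2.

In all our hard instances, $\pi_0$ is uniform, $\Pi$ is the set of fixed action sequences, and the prompt is blank. The bounds on $N_k$ also hold when rewards must be a function of the prompt (Appendix C.6).

### 4.1 Can Chains or Unbiased Gradients Do as Well?

**Theorem 3 (Exponential Separation).** There is a family of instances satisfying Assumptions 1 and 2 with $C=4$ on which the following hold.

- **(a)** A one-rollout learner needs at least $\frac34A^n-1$ tasks to reach accuracy $1/8$.
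- **(b)** Let $\pi_\theta$ be any differentiable parametrization with $\sum_{y\in\mathcal A^n}\|\nabla\pi_\theta(y)\|\le G$. Suppose an algorithm sees only $J(\pi_\theta)$ and $\nabla J(\pi_\theta)$, each with an arbitrary error of size at most $\tau$. It needs at least $\frac{2\tau}{1+G}(\frac34A^n-1)$ calls to reach accuracy $1/8$.

The condition on $G$ holds whenever trajectory scores are bounded by $G$. Part (b) rules out any polynomial guarantee that uses a tree only as an inverse-polynomially accurate estimator of the true gradient. On the same family, Theorem 2(c) is polynomial with $k=1+\lceil4\log(n+1)\rceil$.

### 4.2 Can Better Search Remove the Square Root?

Let $r$ be the least integer with $A^r\ge(Cn)^5$. Put $T=\lfloor n/r\rfloor$ and $\lambda=\log(Cn)$.

**Theorem 4 (Lower Bounds for Every Search Rule).**

- **(a)** Suppose $A=2$ or $A\ge(Cn)^5$. If $2\le k\le\sqrt C/100$, then

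$$
N_k+1\;\ge\;\frac{1}{8\cdot2^kkCn}\exp\left(\frac1{12}\sqrt{T\,\log A\,\log\frac{C}{4800k^2}}\right).
$$

- **(b)** Suppose $A=2$. For every positive integer

$$
L\le\min\left\{k,\ \sqrt{\frac{T}{29\lambda}},\ \frac{C}{10^7k\lambda^2}\right\},
$$

we have $N_k+1\ge e^L/(16kCn)$.

The idea is visible for $k=2$. Give each prefix a hidden success rate $t$. Let the optimal action move it to either $(1-c)t$ or $1$, and let other actions move it to either $0$ or $t+c(1-t)$. If both moves have mean $t$, then both have variance $ct(1-t)$. Two rollouts see only these two moments, yet only the optimal action always preserves solvability.

Coverage is threatened only along paths that agree unusually often with the optimal policy over about $1/c$ steps. Guessing such a path has probability about $e^{-1/c}$. The other source of information is a rate that is still undecided at the horizon, which has probability about $e^{-cn}$. These balance at $c=n^{-1/2}$. Appendix C gives the full proof, including higher moments, adaptive queries and coverage on every realized task.

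**Corollary 5 (Rollouts versus Tasks).** For $A=2$, the minimax complexity is as follows. The notation $\widetilde\Theta$ suppresses factors and additive terms polynomial in $\log(Cn)$.

| Rollouts per task | $\log(N_k+1)$ |
|---|---|
| $k=1$ | $\Theta(n)$ |
| $2\le k\le\sqrt C/100$ | $\widetilde\Theta(\sqrt n)$ |
| $1+2\sqrt C\log(64n)\le k\le C$ | $\widetilde\Theta(\min\{\sqrt n,\ C/k\})$ |
| $k\ge1+C\log(n+1)$ | $O(\log n)$ |

For large alphabets the exponent is sharp up to a constant. If $k\ge2$ is fixed, $C\ge10^4k^2$, $A\ge(Cn)^5$ and $\log A=o(n)$, then

$$
\log N_k=\Theta\bigl(\sqrt{n\log A\log C}\bigr).
$$

> **Takeaway 2.** In this model, for $2\le k\le\sqrt C/100$, a single randomly placed suffix with amplified max backup attains the worst-case exponent of the best $k$-rollout learner, up to logarithmic factors.

### 4.3 Can the Assumptions Be Dropped?

Take $A=2$ and a secret sequence $w$ that always has reward one. In each example below, the learner learns nothing until it guesses the first $n-1$ actions of $w$. It therefore needs $\Omega(2^n)$ rollouts in total, whatever $k$ is.

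- *Without coverage*, give every other sequence reward zero.
- *Without deterministic rewards*, give every other sequence a fresh fair coin at each rollout. Then $w$ is optimal from every prefix, and $V^{\pi_0}\ge1/2$ everywhere.
- *With optimality only from the root*, reward exactly one leaf of each sibling pair. Choose it independently and uniformly in each task, except in the pair containing $w$. Coverage holds with constant $2$.

## 5 Conclusion

Under deterministic rewards, realizability at every prefix and success coverage, the prefix credit of max backup exposes improvements that mean returns hide. Once amplified, it gives global convergence. One extra rollout then reduces the horizon exponent from $n$ to $\sqrt n$, and for sufficiently large $C$ this is optimal up to logarithmic factors.

Our algorithm differs from OPTS-TTPO. It amplifies the credit, updates only spine actions and optimizes a mixture over $\Pi$, at a cost per update that is in general linear in $|\Pi|$. It draws suffixes from a fixed base policy; the current policy can replace it as long as it retains coverage. We prove no convergence result for clipped PPO with a neural policy. We also leave open the transition for $k$ between $\sqrt C/100$ and $O(\sqrt C\log n)$.

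## Appendix A. Optimistic Backups

### A.1 Proof of Theorem 1

Let $\rho_h=\mathbb E_\pi[V^\star(s_h)-V^\pi(s_h)]$. Since $\mathbb E_\pi V^\pi(s_h)=J(\pi)$ for every $h$, we have $\rho_0=J^\star-J(\pi)$ and $\rho_m=0$.

By Assumption 1, a block drawn from $\pi^\star$ preserves $V^\star$. The lower inequality in (1) therefore gives

$$
\mathbb E_{s_h\sim\pi,\,a\sim\pi^\star}\,q_h(s_ha)\ge J(\pi)+\rho_h-\delta.
$$

The upper inequality gives $\mathbb E_\pi q_h(s_{h+1})\le J(\pi)+\kappa\rho_{h+1}+\delta$. Subtracting,

$$
\rho_h-\kappa\rho_{h+1}\le\Gamma_h(\pi)+2\delta.
$$

Multiply by $\kappa^h$ and sum over $h$. ∎

### A.2 Proof of Theorem 2

**Part I: A bound for every optimistic backup.** Fix $h$. On task $i$, define the nonnegative losses

$$
X_i(\pi')=(B-Y_h)\,\frac{\pi'(a_h\mid s_h)}{\pi_i(a_h\mid s_h)}.
$$

The exponential-weights inequality for nonnegative losses states that

$$
\sum_{i=1}^N\bigl(\langle\alpha_{h,i},X_i\rangle-X_i(\pi^\star)\bigr)\le\frac{\log|\Pi|}{\eta}+\frac\eta2\sum_{i=1}^N\langle\alpha_{h,i},X_i^2\rangle.
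$$

Condition on the earlier tasks. Since $\pi^\star$ has positive weight, the $i$th term on the left has mean $\Gamma_h(\pi_i)$. Since $\pi'(a\mid s)^2\le\pi'(a\mid s)$, the mean of $\langle\alpha_{h,i},X_i^2\rangle$ is at most $4B^2A^\ell$. Optimizing $\eta$ and applying Theorem 1 gives

$$
J^\star-\mathbb EJ(\widehat\pi)\le2m\kappa^{m-1}\Bigl(\delta+B\sqrt{2A^\ell\log|\Pi|/N}\Bigr). \tag{A.1}
$$

**Part II: Cases (a)–(c).** For (a), take $\ell=n$ and $Y_0=R_0$. Then $m=\kappa=B=1$ and $\delta=0$.

For backup (3), take $B=2\kappa m$. By (A.1), it suffices that

$$
N\ge32m^4\kappa^{2m}A^\ell\varepsilon^{-2}\log|\Pi|.
$$

For (b), choose $\ell=\min\{n,\lceil\sqrt{2n\log\kappa/\log A}\rceil\}$. Each of $A^{\ell-1}$ and $\kappa^{2(m-1)}$ is then at most $\exp\sqrt{2n\log A\log\kappa}$. For (c), choose $\ell=1$ and note that $\kappa\le1+1/n$.

**Part III: Case (d).** Take $\ell=1$ and write $j=k-1$. The hypotheses give $j\ge4$ and $D\le3j/4+1\le j$. At $s_{I+1}$, sample $D$ groups of $g=\lfloor j/D\rfloor\ge j/(2D)$ base completions.

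The group maxima are independent Bernoulli variables with a common mean $p$. If the prefix is unsolvable, then $p=0$. Otherwise

$$
p\ge1-(1-1/C)^g\ge\frac g{C+g}\ge p_0:=\frac j{3DC}.
$$

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and set

$$
F(p)=1-\frac{\mathsf T_D(1+2p_0-2p)}{\mathsf T_D(1+2p_0)}.
$$

Then $F(0)=0$, and the numerator is at most one in absolute value on $[p_0,1]$. The denominator is at least

$$
\tfrac12(1+2\sqrt{p_0})^D\ge\tfrac12e^{D\sqrt{p_0}}\ge\tfrac12e^\zeta.
$$

Thus $F(p)$ is within $\delta=\varepsilon/(4n)$ of $V^\star(s_{I+1})$.

In $F$, replace each monomial $p^i$ by the product of the first $i$ group maxima. This gives an unbiased estimate $\widehat F$. The recurrence $\mathsf T_{i+1}(z)=2z\mathsf T_i(z)-\mathsf T_{i-1}(z)$ bounds the sum of the absolute coefficients of the numerator by $9^D$. Hence $|\widehat F|\le10^D$.

The backup $Y_h=n\mathbf 1\{I=h\}\widehat F$ is $(1,\delta)$-optimistic with $B=n10^D$. Substituting into (A.1) proves (d). ∎

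## Appendix B. Proof of Theorem 3

**Part I: The instances.** Identify $\mathcal A$ with $\mathbb Z_A$ and fix a key $w\in\mathcal A^n$. Each task draws a fair bit $z$. Set $R(w)=1$. If $y$ first differs from $w$ at position $i$, let $j\in\{1,\dots,A-1\}$ represent $y_i-w_i$, and set $R(y)=(z+i+j)\bmod2$.

The reward is constant below every prefix that has left $w$. So the fixed sequence $w$ is optimal from every prefix, and coverage needs checking only along $w$. For $A\ge3$, a fraction at least $\lfloor(A-1)/2\rfloor/A\ge1/4$ of the next actions guarantees success. For $A=2$, one of the next two possible deviations is rewarded, unless only one step remains. In that case the success probability is at least $1/2$. Thus coverage holds with $C=4$.

Every $y\ne w$ has mean reward $1/2$, so

$$
J(\pi)=\tfrac12+\tfrac12\pi(w),\qquad J^\star=1.
$$

**Part II: Single rollouts.** Draw $w$ uniformly. Couple the learner with a reference run in which all answers are independent fair bits. The two runs agree until $w$ is queried, and the reference run is independent of $w$. Hence $\mathbb E\widehat\pi(w)\le(N+1)A^{-n}$. Accuracy $1/8$ requires $\mathbb E\widehat\pi(w)\ge3/4$, which proves (a).

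**Part III: Gradient calls.** Let the oracle answer $(1/2,0)$ whenever its tolerance allows. For a fixed $\theta$, this answer is disallowed for at most $(1+G)/(2\tau)$ keys, by Markov's inequality. Compare with the run in which every answer is $(1/2,0)$. After $N'$ calls,

$$
\mathbb E\widehat\pi(w)\le\Bigl(\frac{N'(1+G)}{2\tau}+1\Bigr)A^{-n}.
$$

This proves (b). ∎

## Appendix C. Proof of Theorem 4

### C.1 Kernels with Equal Moments

**Lemma 1.** Let $D\ge2$ be an integer, $\sigma=1/(600D^2)$ and $0<\theta\le\sigma/2$. There is a finitely supported random variable $\Upsilon\in[0,1/2]$ with $\mathbb E\Upsilon^2\ge\theta/4$ for which the following hold. Let $Q$ be the Markov kernel

$$
t\mapsto(1-\Upsilon)t+\Upsilon\,\mathrm{Ber}(t)
$$

on $[0,1]$, where the two random variables are independent.

1. $Q$ does not increase the degree of a polynomial. It preserves $t$ and multiplies $t(1-t)$ by $1-\mathbb E\Upsilon^2$.
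2. There are finitely supported kernels $P^+$ and $P^-$, both absorbing at $0$, with $P^\pm f=Qf$ for all polynomials $f$ of degree at most $D$.
3. From $t>0$, the kernel $P^+$ moves to a point at least $\min\{\sigma/2,e^{-2\theta}t\}$. The kernel $P^-$ moves either to $0$ or to a point at least $\min\{\sigma/2,e^{7\theta}t\}$.

**Proof. Part I: The jump distribution.** For $0\le j\le D$, let $y_j=\sigma+(1-\cos(j\pi/D))/8$. Let $l_j$ be the Lagrange basis at these nodes, and put $\gamma_j=|l_j'(-2\sigma)|$.

To the left of all the nodes, $l_j'$ has sign $(-1)^{j+1}$, and its magnitude grows with distance from them. So $|l_j'|\le\gamma_j$ on $[-2\sigma,\sigma]$. Moreover, $\sum_j(-1)^jl_j(y)=\mathsf T_D(1-8(y-\sigma))$, which gives

$$
\sum_j\gamma_j=8\mathsf T_D'(1+24\sigma)\le16D^2.
$$

The last step uses $\mathsf T_D'(\cosh\psi)\le D^2e^{D\psi}$ with $\psi\le\sqrt{48\sigma}$.

Let $\Upsilon=y_j$ with probability

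$$
p_j=\frac{\theta\gamma_j}{2y_j\sum_i\gamma_i}\ge\frac{\theta\gamma_j}{32D^2y_j}.
$$

Let $\Upsilon=1/2$ with probability $\theta$, and $\Upsilon=0$ otherwise. The nonzero values have total probability at most $\theta/(2\sigma)+\theta\le1/2$. Also $\mathbb E\Upsilon=\theta$ and $\mathbb E\Upsilon^2\ge\theta/4$.

For property 1, write

$$
Qf(t)=\mathbb E\Bigl[f((1-\Upsilon)t)+t\bigl\{f((1-\Upsilon)t+\Upsilon)-f((1-\Upsilon)t)\bigr\}\Bigr].
$$

The difference in braces has smaller degree than $f$. The move has mean $t$ and variance $t(1-t)\mathbb E\Upsilon^2$, which gives the other two claims.

**Part II: Modifying the kernel near zero.** Set $P^\pm=Q$ at $t=0$ and for $t>\sigma$. Now fix $0<t\le\sigma$.

Write $Q(t,\cdot)=U+W$, where $U$ consists of the strictly upward jumps. The measure $U$ has mass $tp_j$ at $z_j=t+y_j(1-t)$. The measure $W$ is supported on $[t/2,t]$. Write $|W|$ for its mass and $W_1$ for its first moment. Then

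$$
\int(t-z)\,W(dz)=(1-t)\theta t,\qquad \frac{W_1}t=|W|-(1-t)\theta\ge1-\sigma.
$$

Let $\tilde l_j(z)=l_j((z-t)/(1-t))$, the Lagrange basis at the points $z_j$. For $t'\in[e^{-2\theta}t,e^{7\theta}t]$, define

$$
\xi_j=\int z\bigl(\tilde l_j(z)-\tilde l_j(t')\bigr)\,W(dz),
$$

$$
P_{t'}=U+\frac{W_1}{t'}\delta_{t'}+\sum_j\frac{\xi_j}{z_j}\delta_{z_j}+d(t')\,\delta_0.
$$

Choose $d(t')$ to make the total mass one:

$$
d(t')=(1-t)\theta+\frac{W_1}t\Bigl(1-\frac t{t'}\Bigr)-\sum_j\frac{\xi_j}{z_j}.
$$

Write a polynomial of degree at most $D$ as $f(z)=f(0)+zg(z)$. Interpolation gives $\sum_j\xi_jg(z_j)=\int zg\,dW-W_1g(t')$. Therefore $P_{t'}f=Qf(t)$.

**Part III: Positivity.** We have $|t'-t|\le8\theta t$, and $|\tilde l_j'|\le2\gamma_j$ on $[0,(1+8\theta)t]$. Hence $|\xi_j|\le18\gamma_j\theta t^2$. Using $z_j\ge y_j$ and $z_j\ge t$ respectively,

$$
\frac{|\xi_j|}{z_j}\le\frac{18\sigma\gamma_j\theta t}{y_j}\le tp_j,\qquad
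\sum_j\frac{|\xi_j|}{z_j}\le288D^2\sigma\theta\le\frac\theta2.
$$

The first inequality shows that $P_{t'}$ is nonnegative away from zero. The second gives

$$
d(e^{7\theta}t)>0,\qquad d(t)>0,\qquad d(e^{-2\theta}t)\le\tfrac32\theta-2\theta(1-\sigma)<0.
$$

Let $P^-(t,\cdot)=P_{e^{7\theta}t}$. By continuity, $d$ vanishes at some $t'\in[e^{-2\theta}t,t]$. Let $P^+(t,\cdot)$ be that $P_{t'}$.

All atoms of $U$ are at least $\sigma$, and from $t>\sigma$ the kernel $Q$ stays above $\sigma/2$. Property 3 follows. ∎

### C.2 The Hard Tasks

We may assume $T\ge1$, since otherwise the theorem is trivial. Divide the first $rT$ actions into $T$ *stages* of length $r$. Later actions have no effect. A *node* is a prefix at a stage boundary, so every nonfinal node has $A^r$ children. Fix a key $w\in\mathcal A^T$. Stage $i$ is a *match* if its last action is $w_i$.

The parameters are an integer $D\ge2$ and reals $b,c>0$. Set $M=\lceil2c/\sigma\rceil$ and $\theta=c/M$, and use the kernels of Lemma 1. Each node receives a *type* in $[0,1]\cup\{\top\}$. The types $0$ and $\top$ are absorbing, and the root has type $1/2$. Given a node's type, its children's types are generated independently as follows.

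1. Apply $M$ steps of $P^+$ for a match, and $M$ steps of $P^-$ otherwise.
2. In the **dense** variant, do nothing further. The **sparse** variant has one more parameter $u\in(0,1/2]$. Put $\beta=1-e^{-c}$ and apply a *payout step*: replace $t$ by $\top$ with probability $u\beta t$, and by $(1-\beta)t$ otherwise.
3. Keep a counter $\chi$ along each path, initially zero. A match adds one, and a mismatch replaces $\chi$ by $\max\{\chi-2,0\}$. If $\chi\ge b$ and the type is nonzero, set the type to $\top$.

The reward is one exactly when the final type is nonzero. We say that a sequence *reveals* $w$ if its counter ever reaches $b$.

Define a potential $v$ and a floor $\varphi$ as follows, with $v(\top)=1$ in both variants:

$$
\text{dense: }\ v(t)=t,\ \ \varphi=\sigma/2;\qquad\quad\text{sparse: }\ v(t)=ut/2,\ \ \varphi=e^{-c}\sigma/2.
$$

We will choose the parameters so that

$$
v(\varphi e^{-3cb})\ge4/C. \tag{C.1}
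$$

**Lemma 2.** Suppose (C.1) holds. Then every nonzero type has potential at least $4/C$. Every generated table has optimal reward one and satisfies Assumption 1, with a policy depending only on $w$. Assumption 2 fails with probability at most $A^{-2n}$.

**Proof.** By Lemma 1 and induction along a path, every numerical nonzero type is at least $\varphi e^{-3c\chi}$. Indeed, a match lowers this bound by at most the factor $e^{-3c}$. A surviving mismatch raises it by the factor $e^{6c}$, up to the cap $\varphi$. Such types have $\chi<b$, so the first claim follows.

A match never takes a nonzero type to zero, and every reward below a zero type is zero. Thus any fixed sequence that matches in all stages is optimal from every prefix. This includes prefixes inside a stage.

The expected potential of each child is at least that of its parent. The kernels $P^\pm$ preserve means, and step 3 only increases the potential. The payout step gives expected potential

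$$
u\beta t+(1-u\beta t)(1-\beta)\,ut/2\ge ut/2.
$$

Consider a node of nonzero type. By Hoeffding's inequality, the average potential of its children is below $1-1/(2n)$ times its own with probability at most

$$
\exp\bigl(-8A^r/(Cn)^2\bigr)\le A^{-8n}.
$$

Here we used $A^r/(Cn)^2\ge Cn\,(A^r)^{2/5}\ge n\log A$. There are at most $A^n$ nonfinal nodes, so with probability at least $1-A^{-2n}$ this happens at none of them.

On that event, backward induction gives $V^{\pi_0}\ge(1-1/(2n))^Tv\ge2/C$ at every node of nonzero type. Prefixes strictly inside a stage occur only when $A=2$. From a solvable one, the base policy matches with probability $1/2$ and reaches a nonzero type. Its value is therefore at least $1/C$. ∎

Whenever coverage fails, replace the table by the all-ones table. Call the resulting task distribution $\nu_w$. It satisfies both assumptions and has $J^\star=1$.

### C.3 From Indistinguishability to a Lower Bound

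In the next lemma, an answer may contain extra information, provided that it determines the reward.

**Lemma 3.** Let $\mu$ be a reference distribution, independent of $w$, under which every sequence has mean reward at most $1/2$. Suppose that, for every $w$ and every deterministic adaptive strategy with at most $k$ queries, the transcript laws under $\mu$ and $\nu_w$ have total variation distance at most

$$
\mu(\text{some query reveals }w)+\Delta.
$$

Then $(N_k+1)(kTA^{-b/2}+\Delta)\ge3/8$.

**Proof.** Fix a sequence and draw $w$ uniformly. Its matches are independent, each with probability $1/A$. The counter can reach $b$ only if a walk started at some stage reaches $b$, where the walk takes a step $+1$ at a match and $-2$ otherwise. If $S_i$ is this walk, then $A^{S_i/2}$ is a supermartingale, because

$$
A^{-1/2}+(1-1/A)A^{-1}\le1.
$$

The maximal inequality and a union bound show that the sequence reveals $w$ with probability at most $TA^{-b/2}$.

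Regard one test rollout of $\widehat\pi$ as task $N+1$. Couple the runs under $\mu$ and $\nu_w$ task by task, using the same learner randomness. The reference run is independent of $w$. Averaged over $w$, the two runs therefore differ with probability at most $(N+1)(kTA^{-b/2}+\Delta)$. The test reward has mean at most $1/2$ in the reference run, and it must have mean at least $7/8$ in the real one. ∎

### C.4 Proof of Theorem 4(a)

Use the dense variant with $D=k$. Put

$$
\Lambda=\log\frac C{4800k^2},\qquad S=\sqrt{T\Lambda\log A},\qquad b=\frac S{\log A},\qquad c=\frac\Lambda{3b}.
$$

Then (C.1) holds, $A^{-b/2}=e^{-S/2}$ and $cT=S/3$.

Define $\mu$ by using $Q$ in every kernel step, omitting step 3, and giving each final node an independent $\mathrm{Ber}(t)$ reward. Every sequence has mean reward $1/2$ under $\mu$.

**Part I: Fixed queries.** Fix at most $k$ sequences that do not reveal $w$, and fix their answers. Step 3 never acts on their paths. For the moment, give the real construction $\mathrm{Ber}(t)$ rewards too, and omit the all-ones replacement.

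We claim that the probability of the prescribed answers below a node is the same polynomial in its type in both models. Its degree is at most the number of queried final nodes below it. At a final node this is immediate. For a child, Lemma 1 gives $(P^\pm)^Mf=Q^Mf$, with no increase in degree. At the parent, the children's polynomials multiply and their degrees add. The claim follows, so the two answer laws are identical.

Now change the real rewards from $\mathrm{Ber}(t)$ back to $\mathbf 1\{t>0\}$. By Lemmas 1 and 2, this alters a given answer with probability

$$
\mathbb E\bigl[(1-t)\mathbf 1\{t>0\}\bigr]\le C\,\mathbb E[t(1-t)]\le C(1-\theta/4)^{MT}\le Ce^{-S/12}.
$$

Restoring the replacement costs at most $A^{-2n}$. This is at most $e^{-S/12}$, because $\Lambda\le r\log A$ implies $S\le\sqrt n\log A$. The probabilities of the prescribed answers under $\mu$ and $\nu_w$ thus differ by at most $2kCe^{-S/12}$.

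**Part II: Adaptive queries.** A deterministic strategy has at most $2^k$ transcripts, and each is an event about a fixed set of queries. The total variation distance is the sum of $(\mu-\nu_w)^+$ over transcripts. So Lemma 3 applies with $\Delta=2^{k+1}kCe^{-S/12}$. It gives

$$
(N_k+1)\cdot3\cdot2^kkCn\,e^{-S/12}\ge3/8.
$$

∎

### C.5 Proof of Theorem 4(b)

Use the sparse variant with

$$
D=\lceil3\lambda L\rceil,\qquad u=\frac L{15k},\qquad c=\frac{3\lambda L}T,\qquad b=\frac{2L}{\log2}.
$$

The hypotheses give $u\le1/15$, $D\le4\lambda L$ and $c+3cb\le29\lambda L^2/T\le1$. Consequently,

$$
v(\varphi e^{-3cb})\ge\frac{u\sigma}{4e}\ge\frac1{1.6\cdot10^6\,k\lambda^2L}\ge\frac4C,\qquad M\le1200D^2\le C.
$$

Define $\mu$ by using $Q$ in every kernel step, keeping the payout steps, and omitting step 3. Its reward is one exactly when the final type is $\top$. From any numerical type, a fixed continuation reaches $\top$ with probability at most $u\beta\sum_{i\ge0}(1-\beta)^i=u$.

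Give the learner more informative answers. Each query returns the first stage at which its path has type $\top$, or "never" if its reward is zero. Under $\nu_w$, return a special symbol instead if the final type lies in $(0,1]$ or the table was replaced.

**Part I: Few transcripts matter.** Under $\mu$, condition on all the types along previously queried paths. The next query discovers a new first-$\top$ node with probability at most $u$. Hence the probability of at least $L$ discoveries is at most $\binom kLu^L\le e^{-L}$.

For a deterministic strategy, the query indices and stages of the discoveries determine the whole transcript. So at most $(kT+1)^L\le e^{2\lambda L}$ transcripts of $\mu$ have fewer than $L$ discoveries.

**Part II: Answer probabilities are nearly polynomial.** Fix at most $k$ paths, prescribed answers, and one kernel step on these paths. Let $f(t)$ be the $\mu$-probability of the answers on the paths through that step, given type $t\in[0,1]$ just after it. We claim that $f$ is uniformly within $e^{-D}$ of a polynomial of degree at most $D$.

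Run a process of probability measures $\varrho$ on $[0,1]\cup\{\infty\}$ down the paths. It starts from the uniform law on $[0,1]$ and is copied where paths split.

- At a kernel step, draw $\Upsilon$ and a label $z\sim\varrho$. Replace $\varrho$ by $(1-\Upsilon)\varrho+\Upsilon\delta_z$.
- At a payout step, with probability $u\beta$, *inspect* a label $z\sim\varrho$. In either case, then replace $\varrho$ by $(1-\beta)\varrho+\beta\delta_\infty$.

Declare a path to be $\top$ from its first inspection of a label $z\le t$. Until then, $\varrho([0,t])$ evolves exactly as its type does.

Each finite label is either a fresh uniform variable or a copy of an earlier label. The pattern of fresh draws, copies, infinite labels and inspections is independent of the values of the fresh variables. Suppose this pattern contains $Z$ inspections of finite labels. Given the pattern, the answers depend on at most $Z$ independent $\mathrm{Ber}(t)$ variables. Their conditional probability is then a polynomial of degree at most $Z$. It remains to bound $\Pr(Z\ge D)$.

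The mass $\varrho([0,1])$ is preserved in mean by kernel steps and multiplied by $1-\beta$ at payout steps. From any $\varrho$, the rest of a path therefore inspects a finite label with probability at most $u$. Expose the paths one at a time. Start a new trial at each new path and after each finite inspection, and call a trial successful if it ends in a finite inspection. At most $k$ trials fail, so

$$
\Pr(Z\ge D)\le\binom{k+D}Du^D\le\Bigl(\frac{e(k+D)u}D\Bigr)^D\le\Bigl(\frac{2e}{15}\Bigr)^D\le e^{-D}.
$$

This proves the claim.

**Part III: Comparing the models.** Fix at most $k$ paths that do not reveal $w$. They contain at most $kTM$ kernel steps. Change these steps from $Q$ to $P^\pm$ one at a time, in order of increasing depth. At each change, all the steps below still use $Q$. By Part II and Lemma 1, the probability of the prescribed first-$\top$ stages changes by at most $2e^{-D}$.

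In the real construction, the expected numerical type after $T$ stages is at most $e^{-cT}$, counting $\top$ as zero. By Lemma 2, a given path ends in $(0,1]$ with probability at most $Ce^{-cT}$. Including the replacement, each nonrevealing transcript of $\mu$ loses probability at most

$$
2kTMe^{-D}+kCe^{-cT}+4^{-n}\le4kCn\,e^{-3\lambda L}.
$$

By Part I, Lemma 3 applies with

$$
\Delta=e^{-L}+4kCn\,e^{-\lambda L}\le5kCn\,e^{-L}.
$$

Since $2^{-b/2}=e^{-L}$, it gives $(N_k+1)\cdot6kCn\,e^{-L}\ge3/8$. ∎

### C.6 Corollary 5 and Prompt-Determined Rewards

**Proof of Corollary 5.** The upper bounds are Theorem 2 with $\varepsilon=1/8$ and $\log|\Pi|\le n\log A$. The first lower bound is Theorem 3(a).

For $A=2$ we have $r=O(\lambda)$. In the second row, if $k\le\sqrt T/30$, Theorem 4(a) gives $\log(N_k+1)\ge\Omega(\sqrt T)-O(\lambda)$. Otherwise $C/k\ge k>\sqrt T/30$, and Theorem 4(b) gives the same bound up to logarithmic factors. In the third row, $k\ge C/k$, so Theorem 4(b) applies directly.

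For large alphabets, $T=n$. For fixed $k$, $\log(C/(4800k^2))=\Theta(\log C)$. The condition $\log A=o(n)$ makes the remaining factors in Theorems 2(b) and 4(a) negligible. ∎

**Prompt-determined rewards.** Draw prompts uniformly from a set of size $K$, and assign each prompt an independent table from the hard distribution. Every assignment defines an instance that satisfies both assumptions and whose reward is a function of the prompt and the actions.

With probability at least $1-(N+1)^2/K$, all training prompts and the test prompt are distinct. On that event, and averaged over assignments, the prompts provide only independent randomness. Letting $K\to\infty$ transfers Theorems 3(a) and 4 to this setting.
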